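\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CW}{\mathcal{C}^{W}}
\newcommand{\CO}{\mathcal{C}^{*}}

\title{The worst case of Whittle's index policy\\ for load balancing with heterogeneous schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index policy is a standard heuristic for dispatching jobs to parallel servers, and numerical studies find it nearly optimal. We determine how far from optimal it can be in the slotted model of Ayesta, Gupta and Verloop. A job arrives with probability $p<1$ in each slot, and each of $K\ge2$ servers has its own speed $q_k<1$ and its own limited processor sharing discipline. The cost is the mean number of jobs, and there is no blocking.

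We prove that the policy is stable whenever the total speed exceeds $p$. Its worst-case ratio to the optimal cost, over all speeds and disciplines, equals
\[
\frac1{1-p}+K\log\frac{e}{1-p}
\]
up to absolute constant factors. We also give two examples in which the disciplines are decisive as $p\to1$. \emph{(i)} In a two-server system with bounded optimal cost, letting one server work on two jobs at a time instead of one raises the cost of the policy from $O(\log\frac1{1-p})$ to $\Omega(\frac1{1-p})$. \emph{(ii)} With three equally fast servers and load bounded away from one, the policy is worse than uniformly random routing by an unbounded factor.
\end{abstract}

\textbf{keywords:} Load balancing, Whittle's index, limited processor sharing, approximation ratio, stability.

\section{Introduction}
We study a dispatcher that sends each arriving job to one of several servers, which may differ in speed and in scheduling discipline. Ayesta, Gupta and Verloop \cite{AGV} modeled this in slotted time. Each server uses limited processor sharing (LPS-$d$), so it divides its capacity among at most $d$ jobs. The case $d=1$ is First Come First Served (FCFS), and $d=\infty$ is Processor Sharing (PS).

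They derived Whittle's index for such servers and tested the resulting policy numerically. For linear costs they report a gap to the optimum below $3\%$ and a negligible effect of $d$. They also find that the policy beats Join the Shortest Queue (JSQ), Join the Shortest Expected Workload (JSEW) and Random Server Allocation (RSA). They leave its stability without blocking open.

We ask how far these observations can be turned into guarantees. For the mean number of jobs in a system without blocking, with $K$ servers of speed below one and arrival probability $p<1$, our contributions are as follows.
\begin{itemize}
\item The policy is stable whenever the total speed exceeds $p$. Its cost is at most $O\big(\frac1{1-p}+K\log\frac e{1-p}\big)$ times the optimum, uniformly in the load, the speeds and the disciplines (Proposition~\ref{p:upper}).
\item The first term is necessary, already with two servers. In our example it appears as soon as the faster server has $d\ge2$, while for $d=1$ the ratio is at most logarithmic (Proposition~\ref{p:share}).
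\item The second term is necessary for every $p$ and every $K\ge3$, even if all servers use FCFS (Proposition~\ref{p:slow}). The guarantee is therefore tight up to a constant for all $K\ge2$ and $p$.
\item Heterogeneous disciplines alone, at equal speeds, can make the policy unboundedly worse than JSQ, JSEW and RSA as $p\to1$ (Proposition~\ref{p:equal}).
\end{itemize}
The examples need either $p$ close to one or many very slow servers, so they do not conflict with the experiments of \cite{AGV}. The upper bound shows that a large ratio is impossible unless $p$ is close to one or $K$ is large.

Section~\ref{s:rel} discusses earlier work. Section~\ref{s:model} gives the model and the main theorem, and Section~\ref{s:index} gives estimates for the index. The upper bound is proved in Section~\ref{s:upper} and the examples are in Section~\ref{s:lower}. Two technical proofs are in the appendix.

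\section{Related literature}\label{s:rel}
The index policy is due to Whittle \cite{Wh}; see \cite{NM23} for a survey. Under suitable conditions it is asymptotically optimal when the number of bandits and the number of activations grow in proportion \cite{WW,Ve}. These results give no bound for a fixed system in which one server is chosen per slot.

Indices for routing to parallel queues in continuous time were derived by Ni\~no-Mora \cite{NM02}, Argon et al.\ \cite{ADGZ} and Glazebrook et al.\ \cite{GKO}. Shone et al.\ \cite{SKH} study structural properties of the heuristic. The support for near-optimality in this literature is numerical or concerns limiting regimes. The work closest to \cite{AGV} is that of Borkar and Pattathil \cite{BP}, who treat slotted PS servers. They assume that every speed exceeds $2p$, which makes every policy stable, and they name stability of the index policy under weaker assumptions as a challenge.

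Worst-case results exist for other restless bandits. Liu and Zhao \cite{LZ} bound the approximation factor of Whittle's policy for access to identical channels. Guha et al.\ \cite{GMS} show that it can be arbitrarily poor for non-preemptive machine replenishment, and Ghosh et al.\ \cite{GNJT} give further indexable examples. We know of no earlier work that determines its worst-case ratio in the present model, even for FCFS servers.

Our tools are drift arguments. Deriving exponential tails from a negative drift follows Hajek \cite{Ha} and Bertsimas et al.\ \cite{BGT}. The bound on the optimal cost is the usual resource pooling bound, as in \cite{ES}. Adding a correction to a Lyapunov function is the perturbed test function idea \cite{Ku}. The main difficulty here is that the estimates must be uniform over servers of arbitrarily small speed.

\section{Model description}\label{s:model}
There are $K\ge2$ servers. Server $k$ has speed $q_k\in(0,1)$ and parameter $d_k\in\{1,2,\dots,\infty\}$. At the start of a slot the dispatcher sees the vector $N$ of queue lengths and chooses a server. During the slot, $A\sim\mathrm{Bernoulli}(p)$ jobs arrive and join that server, where $p\in(0,1)$. Independently, each non-empty server $k$ completes $R_k\sim\mathrm{Bin}(m,q_k/m)$ of the jobs it held at the start, where $m=\min(N_k,d_k)$. An empty server has $R_k=0$. For a non-empty server and $z\ge0$,
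\begin{equation}\label{e:R}
\E R_k=q_k,\quad \E R_k(R_k-1)=q_k^2(1-1/m),\quad \PP(R_k\ge1)\ge q_k/2,\quad \E z^{R_k}\le e^{q_k(z-1)}.
\end{equation}
We write $q(J)=\sum_{k\in J}q_k$ and
\[
\delta=1-p,\qquad \lambda=\log(e/\delta),\qquad s=\sum_k q_k-p,
\]
and we assume $s>0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $N'$ be the next state. The \emph{drift} of a function $f$ is $\Delta f(N)=\E[f(N')-f(N)\mid N]$. It has mean zero in steady state whenever $f(N')-f(N)$ is integrable.

A stationary policy is \emph{stable} if, from every initial state, the chain enters the same positive recurrent class and the stationary law has finite mean. Its cost is then $\sum_k\E N_k$. Server $k$ receives jobs at rate $q_k\PP(N_k>0)$, so
\begin{equation}\label{e:flow}
\sum_k q_k\PP(N_k>0)=p.
\end{equation}
Let $\CO$ be the infimum of the cost over stable stationary policies.

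\subsection*{Whittle's index policy}
Consider one server $(q,d)$ that is offered all arrivals and pays a charge $\nu$ for each slot in which it is passive. Under \emph{cap} $L$ it is active exactly when it holds fewer than $L$ jobs. This is threshold $L-1$ in \cite{AGV}. If $q>p$ we also allow $L=\infty$.

Let $\bar N_L$ be the mean queue length and $b_L$ the fraction of passive slots. Let $L(\nu)$ be the least cap that minimizes $\bar N_L+\nu b_L$, with $L(\nu)=\infty$ if no finite cap does. Indexability \cite[Section 4.3]{AGV} says that $L(\nu)$ is non-decreasing. The index is
\[
\nu(n)=\sup\{\nu: L(\nu)\le n\},\qquad\text{so that}\qquad \nu(n)<\nu\iff n<L(\nu).
\]
In the notation of \cite{AGV}, $W(n)=-\nu(n)$ once the blocking term is dropped. The general closed form of \cite[Proposition 3]{AGV} computes this index whenever that expression is well defined and monotone. We work from the definition and do not need that hypothesis.

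\begin{defn}
Order the pairs $(k,n)$ by increasing $\nu_k(n)$, breaking ties by a fixed order of the servers and then by $n$. Whittle's index policy chooses the server $k$ whose pair $(k,N_k)$ comes first. Its cost is denoted by $\CW$.
\end{defn}

\begin{thm}\label{t:main}
Let $K\ge2$ and $p\in(0,1)$. Whittle's index policy is stable for all disciplines and all speeds $q_k\in(0,1)$ with $\sum_kq_k>p$. Taking the supremum over these systems,
\[
c\Big(\frac1{1-p}+K\log\frac e{1-p}\Big)\ \le\ \sup\frac{\CW}{\CO}\ \le\ C\Big(\frac1{1-p}+K\log\frac e{1-p}\Big).
\]
\end{thm}

\section{Estimates for Whittle's index}\label{s:index}
Let $\pi$ be the stationary law of one server under cap $L$. Flow balance gives $p(1-b_L)=q(1-\pi(0))$. Hence
\[
\bar N_L+\nu b_L\ge \nu+(1-\pi(0))(1-\nu q/p),
\]
with equality for $L\le1$. It follows that
\begin{equation}\label{e:zero}
L(\nu)\ge1\iff \nu>p/q.
\end{equation}
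The growth of the index is governed by the quantity
\[
\zeta=\begin{cases}0&\text{if }q\ge p,\\ \log\frac{p(1-q)}{q(1-p)}&\text{if }q<p\text{ and }d=1,\\ \log(p/q)&\text{if }q<p\text{ and }d\ge2.\end{cases}
\]
For $q<p$ we have $\log(p/q)\le\zeta\le\log(p/(q\delta))$. The next lemma is proved in Appendix~\ref{a:caps}. We read $x/0$ as $\infty$.

\begin{lem}\label{l:caps}
\begin{enumerate}
\item[(a)] If $q<p$ and $x\ge1$, then $L(e^x)\le C(1+x/\zeta)$.
\item[(b)] If $\nu\ge1$, $B\ge C(\sqrt\nu+1/\delta)$ and $q\le p(1+1/B)$, then $L(\nu)\le B$.
\item[(c)] If $q>p$ and $\nu>0$, then $L(\nu)+1\ge\frac12(q-p)\sqrt{\nu/(pq)}$.
\item[(d)] If $x\ge C\lambda$ and $e^x>p/q$, then $L(e^x)\ge\min(e^{x/8},cx/\zeta)$.
\item[(e)] If $d=1$, $q=p$ and $\nu>0$, then $L(\nu)\le3+\delta\nu$.
\end{enumerate}
\end{lem}

\begin{rmk}
Fix $q$ and let $p\to1$. At the same large charge, the cap of an FCFS server is smaller than that of an LPS-$2$ server by a factor of order $\lambda$. Proposition~\ref{p:equal} exploits this difference.
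\end{rmk}

Call a vector $L=(L_1,\dots,L_K)$ \emph{admissible} if $\{(k,n):n<L_k\}$ is an initial segment of the order of pairs. Infinite entries are allowed. For admissible $L$ the policy has the following property:
\begin{equation}\label{e:P}
\text{if some server has }N_k<L_k\text{, then the chosen server has }N_k<L_k.
\end{equation}
The vector $L(\nu)=(L_k(\nu))_k$ is admissible. The pairs that precede $(j,n)$ define an admissible vector with $L_j=n$, and this vector is at least $L(\nu)$ whenever $n\ge L_j(\nu)$.

\section{Stability and performance of the index policy}\label{s:upper}
Label the servers so that $q_1\ge\dots\ge q_K$, with equal speeds in tie-breaking order. By \eqref{e:zero}, $(1,0)$ is the first pair. Put
\[
\sigma=2-p-q_1\ge\delta,\qquad G=1+p\sigma/s.
\]

\begin{lem}\label{l:opt}
$\CO\ge\max\big(p/q_1,\ p\sigma/(2s)\big)$. In particular, $\CO\ge G/4$ if $q_1\le2p$.
\end{lem}
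\begin{proof}
The first bound follows from \eqref{e:flow}. For the second, the drift of $(\sum_kN_k)^2$ has mean zero. Bounding the second moment of the increment from below by its conditional variance gives
\[
2s\sum_k\E N_k\ge\E\Big(A-\sum_kR_k\Big)^2\ge p\delta+\sum_kq_k(1-q_k)\PP(N_k>0)\ge p\sigma.\qedhere
\]
\end{proof}

\subsection{Tail estimates}
Since stability is not yet known, we fix an initial state, run the index policy, and put
\[
\Pb(E)=\limsup_{t\to\infty}\frac1t\sum_{u<t}\PP(N(u)\in E),\qquad \beta(L)=\Pb(N_k\ge L_k\text{ for all }k).
\]
Summing drifts over time shows that, for $a,b\ge0$,
\begin{equation}\label{e:drift}
f\ge0\ \text{ and }\ \Delta f\le-a\one_E+b\one_{E'}\quad\Longrightarrow\quad a\,\Pb(E)\le b\,\Pb(E').
\end{equation}

\begin{lem}\label{l:basic}
(i) If $L$ is admissible and $L_j<\infty$, then $\Pb(N_j>L_j)\le2(p/q_j)\beta(L)$.

(ii) If $q_j>p$ and $z=\sqrt{q_j/p}$, then $\Pb(N_j\ge n)\le2z^{-n}/(z-1)$ for $n\ge1$.
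\end{lem}
\begin{proof}
(i) By \eqref{e:R} and \eqref{e:P}, the drift of $(N_j-L_j)^+$ is at most $p\one\{N\ge L\}-\frac12q_j\one\{N_j>L_j\}$.

(ii) The drift of $z^{N_j}$ is at most $p(z-1)$ when $N_j=0$. Otherwise it is at most $z^{N_j}(e^{-p(z-1)^2}-1)\le-\frac12p(z-1)^2z^{N_j}$. In both parts, apply \eqref{e:drift}.
\end{proof}

The next lemma, proved in Appendix~\ref{a:holes}, is our main tool. It needs a negative drift only in states where few places below the caps are vacant. The queues may exceed their caps by any amount.

\begin{lem}\label{l:holes}
Let $L$ be admissible and finite, and let $S$ be a set of servers with $q(S)\le5p$. Put $H=\sum_{k\in S}(L_k-N_k)^+$ and $R=\sum_{k\in S}R_k$. Let $g$ be a function of $(N_k)_{k\in S}$ with $0\le g\le H/2$, such that adding a job decreases $g$ by an amount in $[0,1/2]$. Put
\[
V=\sum_{k\in S}N_k+g,\qquad \xi=V(N')-V(N).
\]
Suppose that $H_0,\eta,w>0$ and that, in every state with $H<H_0$,
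\[
\E\xi\le-\eta,\qquad \PP(\xi>0)+\E R(R-1)\le w.
\]
Then $\beta(L)\le C(1+p/w)\,e^{-\theta H_0/2}$, where $\theta=\min\big(\frac12,\frac\eta{8w}\big)$.
\end{lem}

By \eqref{e:R}, the value $w=26p$ is always allowed, and we use it unless stated otherwise. If $L$ has an infinite entry then $\beta(L)=0$, so finiteness need not be checked in applications.

\subsection{Light traffic}
\begin{lem}\label{l:light}
If $q_1>2p$, then $\sum_{n\ge0}\Pb(N_j>n)\le Cp/q_1$ for every $j$.
\end{lem}
\begin{proof}
Put $\rho=p/q_1$ and note that $\delta>1/2$. Lemmas~\ref{l:basic}(ii) and~\ref{l:caps}(c) give
\[
\Pb(N_1\ge n)\le C\rho\,2^{-n/2}\quad(n\ge1),\qquad L_1(\nu)+1\ge\tfrac14\sqrt{\nu/\rho}.
\]
This settles $j=1$. For $j\ge2$, the pairs preceding $(j,0)$ define a vector with $L_j=0$ and $L_1\ge\max(1,L_1(p/q_j))$. Lemma~\ref{l:basic}(i) gives
\[
\Pb(N_j>0)\le C\rho^2(q_1/q_j)e^{-c\sqrt{q_1/q_j}}\le C\rho^2.
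\]

We also have $\Pb(N_j>n)\le Cn^{-2}$ for $n\ge C$. If $q_j>p(1+n^{-1/2})$, this follows from Lemma~\ref{l:basic}(ii). Otherwise Lemma~\ref{l:caps}(b) with $B=\sqrt n$, together with \eqref{e:zero}, gives $L_j(\nu)\le n$ for $\nu=\max(cn,p/q_j)$. Then $\Pb(N_j>n)\le2\nu\beta(L(\nu))\le C\nu e^{-c\sqrt\nu}\le Cn^{-2}$.

Finally, $\sum_n\min(\rho^2,n^{-2})\le C\rho$.
\end{proof}

\subsection{Fast servers}
In this subsection and the next we assume $q_1\le2p$. Put
\[
s_0=\tfrac12\min(s,p),\qquad T=K+G/\delta,\qquad\text{so that}\quad p/s_0\le2G/\delta\le2T.
\]
Let $S_0$ be the shortest initial segment of $\{1,\dots,K\}$ with $q(S_0)\ge p+s_0$. Then $q(S_0)\le3p$. The last server of $S_0$ and all later servers have total speed above $s-s_0\ge s_0$. Hence $q_k\ge s_0/K$ for all $k\in S_0$.

Call server $j$ \emph{fast} if $q_j\ge p-\frac14\sqrt{ps_0}$, which implies $q_j\ge0.8p$. Call any other server \emph{slow} if $q_j\le\frac{31}{32}p$, and \emph{intermediate} otherwise. If $j$ is intermediate then $s_0<p/64$, so $s<p/32$, and the other servers have total speed $s+p-q_j<p/16$. In particular $j=1$.

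\begin{lem}\label{l:fast}
Let $B=CT$ with $C$ large enough, and let $j$ be fast. Then either $q_j>p(1+1/B)$, or
\begin{equation}\label{e:fast}
\Pb(N_j>n)\le Ce^{-c(n-B)s_0/p}\qquad(n>B).
\end{equation}
In both cases $\Pb(N_j\ge n)\le CT^2/n$ for $n\ge1$.
\end{lem}
\begin{proof}
Suppose that $q_j\le p(1+1/B)$. Let $S=S_0\cup\{j\}$ and $\ell=L(2Kp/s_0)$. By \eqref{e:zero}, $\ell_k\ge1$ for $k\in S$. By Lemma~\ref{l:caps}(b), $\ell_j\le B$.

For $n>\ell_j$ take an admissible $L\ge\ell$ with $L_j=n$. We apply Lemma~\ref{l:holes} with
\[
g=ah,\qquad a=\tfrac12\sqrt{s_0/p},\qquad h=\sum_{k\in S\setminus\{j\}}(\ell_k-N_k)^+,\qquad H_0=n-\ell_j.
\]
Let $H<H_0$, so that $N_j>\ell_j$. If $h>0$, then by \eqref{e:P} for $\ell$ an arrival raises $V$ by at most $1-a$. Thus
\[
\E\xi\le(1-a)p-q_j\le-\tfrac14\sqrt{ps_0}\le-s_0/4.
\]
If $h=0$, all servers of $S$ are busy, and
\[
\E\xi\le p-q_j-(1-a)(q(S)-q_j)=a(p-q_j)-(1-a)(q(S)-p)\le s_0/8-s_0/2.
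\]
So $\eta=s_0/4$ is allowed, and Lemma~\ref{l:basic}(i) gives \eqref{e:fast}.

The last claim follows from \eqref{e:fast} in this case. In the other case it follows from Lemma~\ref{l:basic}(ii), since $z^n\ge n(z-1)$ and $z-1\ge1/(3B)$.
\end{proof}

\subsection{The probability that all indices are large}
\begin{lem}\label{l:price}
Let $x_0=C\lambda G\log(K/\delta)$ with $C$ large enough. Then
\begin{equation}\label{e:price}
\beta(L(e^x))\le e^{-cx/(\lambda G)}\qquad(x\ge x_0).
\end{equation}
If server $1$ is intermediate, then also $\sum_n\Pb(N_1>n)\le CT$.
\end{lem}
\begin{proof}
If $q_1\ge p$, Lemmas~\ref{l:caps}(d) and~\ref{l:fast} give $\beta(L(e^x))\le CT^2e^{-x/8}$, which implies \eqref{e:price}. From now on let $q_1<p$ and $S=S_0$.

\emph{Step 1: a function with negative drift.} Put
\[
m=\lceil\log_2(p/s_0)\rceil+7,\qquad x_1=Cm\log(KG/\delta),\qquad \ell=L(e^{x_1}).
\]
For $k\in S$ we have $\zeta_k\le3\log(KG/\delta)$, so Lemma~\ref{l:caps}(d) gives $\ell_k\ge m$. Define
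\[
h=\sum_{k\in S}(\ell_k-N_k)^+,\qquad \omega(i)=\tfrac12\min(1,2^{i-m}),\qquad g=\sum_{i=1}^h\omega(i).
\]
This $g$ meets the conditions of Lemma~\ref{l:holes} for every admissible $L\ge\ell$. Call $k\in S$ \emph{low} if $N_k<2\ell_k$. We claim that
\begin{equation}\label{e:low}
\E\xi\le-s_0/2\quad\text{whenever the low servers have total speed at most }p/16.
\end{equation}

Let $X$ be the increase of $h$ caused by departures. The servers contribute to $X$ independently. A low server contributes at most $R_k$, and any other server at most $(R_k-m)^+$. Since $2^{(r-m)^+}-1\le2^{-m}(2^r-1)$, \eqref{e:R} gives
\[
\log\E2^X\le p/16+2^{1-m}q(S)\le p/8.
\]
So $\E2^X-1\le p/4$. Departures raise $g$ by at most $2\omega(h)(2^X-1)$, whose mean is at most $p\,\omega(h)/2$.

If $h=0$, all servers of $S$ are busy, and $\E\xi\le-s_0+p\,\omega(0)/2\le-s_0/2$. If $h\ge1$, then by \eqref{e:P} an arrival raises $V$ by at most $1-\omega(h)$. Writing $I$ for the total speed of the empty servers of $S$, we get
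\[
\E\xi\le-s_0+I-p\,\omega(h)/2.
\]
If $I>0$, then $h\ge m$ and $\omega(h)=1/2$, while $I\le p/16$. This proves \eqref{e:low}.

\emph{Step 2: an intermediate server.} Here the other servers have total speed below $p/16$. For $n>2\ell_1$, take an admissible $L\ge\ell$ with $L_1=n$, and put $H_0=n-2\ell_1$. If $H<H_0$ then server $1$ is not low, so \eqref{e:low} applies. Lemmas~\ref{l:holes} and~\ref{l:basic}(i) give
\[
\Pb(N_1>n)\le Ce^{-c(n-2\ell_1)s_0/p}.
\]
As server $1$ is not fast, $\zeta_1\ge(p-q_1)/p\ge c/\sqrt T$. Also $x_1\le C\log^2T$. Lemma~\ref{l:caps}(a) gives $\ell_1\le C\sqrt T\log^2T\le CT$, and the second assertion follows.

\emph{Step 3: proof of \eqref{e:price}.} Let $x\ge x_0$ and $L=L(e^x)$. Since $x_1\le C\lambda\log(K/\delta)\log^2(eG)$, we may assume that $x/x_1$ exceeds any given constant. For $k\in S$, Lemma~\ref{l:caps}(a) and (b) give $\ell_k\le\min(e^{x_1},Cx_1/\zeta_k)$. Part (d) then gives $L_k\ge4\ell_k$.

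A low server thus contributes at least $L_k/2$ to $H$. So \eqref{e:low} applies whenever $H<H_0$, where
\[
H_0=\tfrac12\min\Big\{\sum_{k\in J}L_k:\ J\subseteq S,\ q(J)>p/16\Big\}.
\]
From $\zeta_k\le\log(p/(q_k\delta))\le\lambda p/q_k$ and part (d) we get $L_k\ge cxq_k/(\lambda p)$. Hence $H_0\ge cx/\lambda$. We apply Lemma~\ref{l:holes} with $\eta=s_0/2$.

If $\sigma\ge1/64$ or $s\ge p/64$, then $\theta\ge cs_0/p\ge c/G$. Otherwise $p,q_1>63/64$, and the other servers have total speed $s+p-q_1\le s+\sigma<p/16$. Every $J$ in the minimum then contains server $1$, and server $1$ is not low when $H<H_0$. There are two cases.
\begin{itemize}
\item If $d_1\ge2$, then $\zeta_1\le2\sigma$. Also $e^{x/8}\ge x/\delta\ge x/\sigma$. So $H_0\ge L_1/2\ge cx/\sigma$, and $\theta H_0\ge cxs/\sigma\ge cx/G$.
\item If $d_1=1$, a departure from server $1$ lowers $V$ by one. So $\PP(\xi>0)\le1-q_1\le\sigma$. Moreover $\E R(R-1)\le q(S)^2-q_1^2\le C(\sigma+s)$. We may take $w=C(\sigma+s)$, which gives $\theta\ge c/G$.
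\end{itemize}
In all cases $\beta(L)\le C\delta^{-1}e^{-cx/(\lambda G)}$. For $x\ge x_0$ the prefactor is absorbed by halving $c$.
\end{proof}

\subsection{The performance guarantee}
\begin{prop}\label{p:upper}
For every system of Section~\ref{s:model}, Whittle's index policy is stable and $\CW\le C(1/\delta+K\lambda)\,\CO$.
\end{prop}
\begin{proof}
Suppose that $q_1\le2p$ and that $j$ is slow. Put $\kappa_j=\log(p/q_j)$, so that $c\le\kappa_j\le\zeta_j$. Lemmas~\ref{l:caps}(a), \ref{l:basic}(i) and~\ref{l:price} with $x=x_0+\kappa_jy$ give
\begin{equation}\label{e:slowtail}
\Pb\big(N_j>C(1+x_0/\kappa_j+y)\big)\le2\exp\Big(\kappa_j\Big(1-\frac{cy}{\lambda G}\Big)\Big)\qquad(y\ge0).
\end{equation}

Together with the preceding lemmas, this shows that $\sum_n\Pb(N_j>n)<\infty$ for every server of every system. The time-averaged laws are therefore tight from each initial state. The empty state is accessible from every state, because $p<1$. So its class is positive recurrent and is entered almost surely, and $\Pb$ is the stationary law, with finite mean. This proves stability.

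If $q_1>2p$, Lemmas~\ref{l:opt} and~\ref{l:light} give $\CW\le CK\CO$. Let $q_1\le2p$. By Lemma~\ref{l:opt} it suffices to prove $\CW\le CG(1/\delta+K\lambda)$. Note that $T\le G(1/\delta+K\lambda)$, and that an intermediate server contributes at most $CT$.

\emph{Fast servers.} We claim that $\E N_j\le CT\,\PP(N_j>0)+Cp/s_0$. This is immediate under \eqref{e:fast}. If instead $q_j>p(1+1/B)$, it follows from the drift of $N_j^2$, which gives
\[
2(q_j-p)\E N_j\le\E(N_j'-N_j)^2\le3q_j\PP(N_j>0).
\]
By \eqref{e:flow}, the first terms sum to at most $CT$ over the fast servers. With one fast server, the second term is at most $CT$. With two or more, $s\ge0.6p$, so the second terms sum to at most $CK$.

\emph{Slow servers.} Integrating \eqref{e:slowtail} over $y$ gives
\begin{equation}\label{e:slowmean}
\E N_j\le C(x_0/\kappa_j)\PP(N_j>0)+C\lambda G.
\end{equation}
Servers with $q_j<p/\sqrt K$ have $\kappa_j\ge\frac12\log K$. Over the remaining servers, $\sum_j\PP(N_j>0)\le\sqrt K$ by \eqref{e:flow}. The slow servers therefore contribute at most
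\[
C\frac{Kx_0}{\log K}+CK\lambda G\le CGK\lambda\Big(1+\frac{\log(1/\delta)}{\log K}\Big).
\]
If $K\ge\delta^{-1/2}$, this is at most $CGK\lambda$. Otherwise it is at most $CG\delta^{-1/2}\lambda^2\le CG/\delta$.
\end{proof}

\section{Worst-case examples}\label{s:lower}
By Proposition~\ref{p:upper} we may work in steady state. We need one elementary bound. Suppose that $k$ servers of equal speed $q>p/k$ are run under JSQ or RSA. The drift of $\sum_jN_j^2$ is then at most $-2(q-p/k)\sum_jN_j+3kq$, so the cost is at most
\begin{equation}\label{e:rsa}
\frac{3kq}{2(q-p/k)}.
\end{equation}
At equal speeds, JSEW coincides with JSQ.

\subsection{A fast server that shares its capacity}
A server of speed close to one is almost deterministic while it holds one job. If it shares its capacity among several jobs, the variance of its output is of order one. The index policy lets such a server build up a queue, which then makes long excursions.

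\begin{prop}\label{p:share}
Let $\delta$ be sufficiently small, and take $K=2$, $q_1=p$, $q_2=4\delta$ and $d_2=1$. Then $\CO\le C$ for every $d_1$, whereas
\[
\CW\ge c/\delta\quad\text{if }2\le d_1\le\infty,\qquad\qquad \CW\le C\lambda\quad\text{if }d_1=1.
\]
The bound on $\CO$ and the lower bound on $\CW$ remain true if any number of sufficiently slow servers are added.
\end{prop}
\begin{proof}
\emph{The optimal cost.} Choose server $1$ if $N_1\le1$, and server $2$ otherwise. Then $N_1$ is eventually a Markov chain on $\{0,1,2\}$. It enters state $2$ with probability at most $\delta$ and leaves it with probability at least $1/2$, so $\PP(N_1=2)\le2\delta$.

The function $V=N_2+2\cdot\one\{N_1=2\}$ has drift at most $-2\delta$ if $N_2>0$, and $V\Delta V\le0$ if $N_2=0$. Hence
\[
\Delta(V^2)\le-4\delta N_2+C\delta+C\one\{N_1=2\}.
\]
This policy is therefore stable, with cost at most $C$.

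\emph{The index policy for $d_1\ge2$.} Take $x=C\lambda$ with $C$ large. Lemma~\ref{l:caps}(d) gives $L_1(e^x)\ge1/\delta$. Since $\zeta_2\ge\lambda$, part (a) gives $L_2(e^x)\le r$ for an absolute integer $r$. Added servers of speed at most $pe^{-x}$ have cap $0$.

By \eqref{e:P}, while $N_1<1/\delta$ a job either joins server $1$, or joins server $2$ when $N_2<r$. Put
\[
Y=N_1+\min(N_2,r),\qquad y_0=r+2,\qquad M=\lfloor1/(128\delta)\rfloor>y_0,\qquad R=R_1+R_2.
\]
We always have $-R\le Y'-Y\le1$. If $Y<2M$, then $Y'-Y\ge A-R$. When $N_1\ge2$, server $1$ has no departure with probability at least $1/4$, so $\PP(A-R=1)\ge1/8$. This holds in particular when $Y\ge y_0$.

First we show that
\begin{equation}\label{e:enter}
\PP(Y=y_0)\ge c\delta\,\PP(Y<y_0).
\end{equation}
From a state with $Y<y_0$, follow the path on which every slot has an arrival and no departure, with one exception: if $N_1=1$ and server $2$ is chosen, then server $1$ completes its job. An exceptional slot leaves $Y$ unchanged and raises $N_2$, so there are at most $r$ of them. Every other slot raises $Y$ by one. The path thus reaches $y_0$ within $y_0+r$ slots.

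Each step has probability at least $c$, unless $N_1=1$ and server $1$ is chosen. That step has probability at least $c\delta$ and occurs at most once. Stationarity and a union bound now give \eqref{e:enter}.

Next, for each integer $j\in(M,2M]$, consider the bounded function
\[
f_j=\exp\big((\min(Y,j)-y_0)^+/M\big).
\]
Its drift is zero if $Y<y_0$, and at least $1/(8M)$ if $Y=y_0$. If $y_0<Y<j$, then
\[
\frac{\Delta f_j}{f_j}\ge\E e^{(A-R)/M}-1\ge-\frac{4\delta}M+\frac1{16M^2}\ge\frac1{32M^2}.
\]
If $Y\ge j$, then $\Delta f_j\ge-(e^2/M)\,\E(R-(Y-j))^+$. These negative terms sum over $j\le Y$ to at least $-C/M$.

Summing over $j$ and taking stationary expectations gives
\[
\tfrac18\PP(Y=y_0)+\frac1{32M}\PP(y_0<Y\le M)\le\frac CM\PP(Y>M).
\]
With \eqref{e:enter}, this yields $\PP(Y>M)\ge c\,\PP(Y\le M)$. Hence $\CW\ge\E Y\ge c/\delta$.

\emph{The index policy for $d_1=1$.} Here $s_0=2\delta$ and $G\le3/2$, and server $1$ is fast. In the proof of Lemma~\ref{l:fast} with $j=1$, Lemma~\ref{l:caps}(e) gives $\ell_1\le5$. When $H<H_0$, the event $\xi>0$ requires that server $1$ has no departure. Also $\E R(R-1)\le8\delta$. So we may take $w=9\delta$, and then $\theta\ge c$.

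It follows that $\PP(N_1>n)\le C\delta^{-1}e^{-cn}$, so $\E N_1\le C\lambda$. Since $x_0\le C\lambda^2$ and $\kappa_2\ge c\lambda$, \eqref{e:slowmean} gives $\E N_2\le C\lambda$.
\end{proof}

\subsection{Many slow servers}
Each index is computed as if its server faced all arrivals alone. Two servers that can carry the load together therefore both appear overloaded, and the policy turns to very slow servers too early.

\begin{prop}\label{p:slow}
For every $K\ge3$ and $p\in(0,1)$ there is a system of FCFS servers with $\CO\le C$ and $\CW\ge(K-2)\lambda/2$.
\end{prop}
\begin{proof}
Let $q_1=q_2=q=(1+\varepsilon)p/2$, where $\varepsilon\le1/10$ is an absolute constant chosen below. Give all other servers speed $q_0$, and let $q_0\to0$ with $K,p,\varepsilon$ fixed. Using JSQ on the first two servers gives $\CO\le C/\varepsilon$ by \eqref{e:rsa}.

We have $\zeta_1\ge\log\max(1.8,\,0.8/\delta)\ge c\lambda$ and $\zeta_3\sim\log(1/q_0)$. Let $L=L(e^x)$ with $x=C\lambda\zeta_3$. By Lemma~\ref{l:caps}(a) and (d),
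\[
L_k\ge\lambda\quad(k\ge3),\qquad L_1,L_2\le n:=\lceil C\log(1/q_0)\rceil,
\]
with constants independent of $\varepsilon$. Let $\Gamma$ be the set of states in which $N_k<L_k$ for some $k\ge3$. It suffices to show that $\PP(\Gamma)\to0$.

Generate the departures of servers $1$ and $2$ from independent Bernoulli$(q)$ variables $X_1(u),X_2(u)$, ignored when the server is empty. Put
\[
t=\Big\lceil\frac{4n}{\varepsilon p}\Big\rceil,\qquad \mathcal E=\Big\{\sum_{u<t}\big(A(u)-X_1(u)-X_2(u)\big)>2n\Big\}.
\]
Start in $\Gamma$. The state stays in $\Gamma$ until a job joins a server $k\ge3$. Until then, by \eqref{e:P}, the quantity $\min(N_1,n)+\min(N_2,n)\in[0,2n]$ has increments at least $A-X_1-X_2$. So on $\mathcal E$, some job joins a server $k\ge3$ within $t$ slots.

In steady state the mean number of such jobs is at most $tKq_0$. Since $\mathcal E$ is independent of the initial state,
\[
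\PP(\Gamma)\,\PP(\mathcal E)\le tKq_0.
\]

We bound $\PP(\mathcal E)$ by the standard change of measure. Let $\PP'$ be the law of these $t$ slots when the $X_i(u)$ have mean $(1-\varepsilon)p/2$. The summands then have mean $\varepsilon p$, so $\PP'(\mathcal E)\ge1/2$ for large $n$. The relative entropy of $\PP'$ with respect to $\PP$ satisfies
\[
D\le\frac{2t(\varepsilon p)^2}{q(1-q)}\le C\varepsilon n.
\]
By the data processing inequality, $\PP'(\mathcal E)\log(1/\PP(\mathcal E))\le D+\log2$. Hence $\PP(\mathcal E)\ge\frac14e^{-C\varepsilon n}$. For a small absolute $\varepsilon$ and all small $q_0$, this is at least $\sqrt{q_0}$. Thus $\PP(\Gamma)\le tK\sqrt{q_0}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Stability and the upper bound are Proposition~\ref{p:upper}. The supremum is at least $c/\delta$: this is Proposition~\ref{p:share} for small $\delta$, and it follows from $\CW\ge\CO$ otherwise. For $K\ge3$ the supremum is at least $cK\lambda$ by Proposition~\ref{p:slow}. For $K=2$ we have $K\lambda\le2/\delta$.
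\end{proof}

\subsection{Comparison with RSA, JSQ and JSEW}
In the last example the servers differ only in their disciplines.

\begin{prop}\label{p:equal}
There is an absolute $\varepsilon>0$ with the following property. Take three servers of speed $q=(1+\varepsilon)/3$, with $d_1=d_2=1$ and $2\le d_3\le\infty$. For all $p\in[1-\varepsilon,1)$, RSA, JSQ and JSEW have cost at most $C$, whereas $\CW\ge c\log\frac1{1-p}$.
\end{prop}
\begin{proof}
Let $\varepsilon\le1/10$. The three rules have cost at most $C/\varepsilon$ by \eqref{e:rsa}.

Let $L=L(e^x)$ with $x=C\lambda$. Since $\zeta_1=\zeta_2\ge c\lambda$ and $\zeta_3\le\log3$, Lemma~\ref{l:caps} gives $L_1,L_2\le r$ and $L_3\ge c\lambda$. Here the integer $r$ and the constant $c$ do not depend on $\varepsilon$.

While servers $1$ and $2$ are both busy, they both complete a job with probability at least $1/9$, and then $N_1+N_2$ decreases. So from a state with $N_1,N_2\le r$, one of them is empty within $2r$ slots with probability at least $9^{-2r}$. By \eqref{e:flow}, $\sum_k\PP(N_k=0)=(3q-p)/q\le6\varepsilon$. Stationarity gives
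\[
\PP(N_1\le r,\ N_2\le r)\le6\varepsilon(2r+1)9^{2r}\le\tfrac12
\]
for small enough $\varepsilon$. Lemma~\ref{l:basic}(i) now gives $\frac12\le\PP(N_1>L_1)+\PP(N_2>L_2)\le12\beta(L)$. Hence $\E N_3\ge L_3\beta(L)\ge c\lambda$.
\end{proof}

\section{Concluding remark}
For linear costs without blocking, Whittle's index policy has a guarantee that depends only on $K$ and $p$, and that guarantee cannot be improved by more than a constant factor. The scheduling disciplines, which matter little in experiments at moderate parameters, can change the order of the cost when $p$ is close to one.

We have not optimized the constants. Our results do not cover blocking, unequal holding costs or the second order throughput criterion of \cite{AGV}.

\appendix
\section{Proofs of the technical lemmas}
\subsection{Proof of Lemma~\ref{l:caps}}\label{a:caps}
Let $\pi$ be the stationary law under cap $L$, and put $i_L=q\pi(0)/p$. By flow balance, $i_L=b_L+(q-p)/p$. The optimal caps are therefore those that attain
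\[
F(\nu)=\inf_L(\bar N_L+\nu i_L).
\]
Balance at state $0$ gives
\begin{equation}\label{e:bal}
q\delta\,\pi(1)\le p\,\pi(0).
\end{equation}
For $1\le L<\infty$, the drift of $(L-N)^2$ has mean zero, so
\begin{equation}\label{e:quad}
2(p-q)(L-\bar N_L)+2pL\,i_L=\E(N'-N)^2\in\big[\tfrac12q\delta(1-\pi(0)),\ p+2q\big].
\end{equation}
Put $\alpha=(q-p)^+/p$. For $q\le2p$ and $\nu\ge1$ we obtain
\begin{equation}\label{e:F}
i_L\le3/L+\alpha,\qquad F(\nu)\le C\sqrt\nu+\alpha\nu,
\end{equation}
the second bound by taking $L=\lceil\sqrt\nu\rceil$. The first bound also holds for $L=\infty$. For $q<p$, \eqref{e:quad} also gives
\begin{equation}\label{e:gap}
L-\bar N_L\le\frac{3p}{2(p-q)}.
\end{equation}

\paragraph{FCFS servers.} Let $d=1$ and $\gamma=p(1-q)/(q\delta)$. For $L\ge1$ the chain is a birth--death chain, with
\begin{equation}\label{e:bd}
\frac{\pi(n)}{\pi(0)}=\frac{\gamma^n}{1-q}\quad(1\le n<L),\qquad \frac{\pi(L)}{\pi(0)}=\frac{\delta\gamma^L}{1-q}=\frac pq\gamma^{L-1}.
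\end{equation}
For $n\ge1$, the sum $\sum_j(n+1-q-j)\pi(j)/\pi(0)$ is the same under caps $n$ and $n+1$, because $(1-q)p=q\delta\gamma$. Hence the lines $\nu\mapsto\bar N_L+\nu i_L$ of these two caps cross at height $n+1-q$.

Since $0<i_{n+1}<i_n$, cap $n+1$ can be strictly better than cap $n$ only if its value exceeds $n$. When cap $\infty$ is allowed, its value is the limit of the values of the finite caps. Therefore
\begin{equation}\label{e:fcfs}
L(\nu)\le F(\nu)+1.
\end{equation}
If $q=p$, then \eqref{e:bd} gives $i_2\le\delta$. So $F(\nu)\le2+\delta\nu$, which proves (e).

\paragraph{Part (a).} We claim that $i_L\le2e^{-\zeta(L-1)}$ for $L\ge1$. For $d=1$ this follows from \eqref{e:bd}. For $d\ge2$, consider $(q/p)^N$. By \eqref{e:R} its drift is $-(p-q)$ at $0$, at most zero for $1\le N<L$, and at most $2(p-q)(q/p)^L$ at $L$. So $\pi(0)\le2(q/p)^L$, which gives the claim.

Taking $L=\lceil x/\zeta\rceil+1$ yields $F(e^x)\le x/\zeta+4$. For $d=1$ apply \eqref{e:fcfs}. For $d\ge2$ apply \eqref{e:gap} and $p/(p-q)\le1+1/\zeta$.

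\paragraph{Part (b).} By \eqref{e:F}, $F(\nu)\le C\sqrt\nu+\nu/B$. This is an arbitrarily small multiple of $B$ when the constant in the hypothesis is large. For $d=1$ apply \eqref{e:fcfs}. For $d\ge2$ it suffices to show that $\bar N_L\ge cB$ for every cap $L\ge B$.

If $p-q\ge3p/B$, this follows from \eqref{e:gap}. Otherwise $|p-q|\le3p/B$. Then \eqref{e:F} and \eqref{e:bal} give $\pi(0)\le C/B$ and $\pi(0)+\pi(1)\le C/(B\delta)\le1/4$.

For an integer $1\le M<B$, consider the drift of $((M-N)^+)^2$. It is at least $-2pM$ at $0$, and non-negative for $N\ge M$. For $1\le N<M$ it is at least $-6pM/B+\frac q2\one\{N\ge2\}$, because the variance of $R$ is at least $q/2$ when $N\ge2$. Hence $\PP(2\le N<M)\le CM/B$. For $M=\lfloor cB\rfloor$ with $c$ small, this is at most $1/4$, and so $\bar N_L\ge M/2$.

\paragraph{Part (c).} Let $\tau$ be the hitting time of $0$ in the queue without a cap. The drifts of $N$ and $N^2$ give
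\[
\E_n\tau\le\frac n{q-p},\qquad \E_n\sum_{t<\tau}N(t)\le\frac{n^2+3q\,\E_n\tau}{2(q-p)},\qquad \bar N_\infty\le\frac{3q}{2(q-p)}.
\]
So $v(n)=\E_n\sum_{t<\tau}(N(t)-\bar N_\infty)$ satisfies $|v(n)|\le2qn^2/(q-p)^2$. It solves Poisson's equation $\E[v(N-R+A)-v(N)\mid N]=\bar N_\infty-N$.

Suppose that $L=L(\nu)$ is finite. The capped and uncapped chains have the same transitions from states below $L$. Averaging Poisson's equation under $\pi$ and using the optimality of $L$ gives
\[
\nu b_L\le\bar N_\infty-\bar N_L=p\,b_L\,\E\big[v(L-R+1)-v(L-R)\mid N=L\big]\le\frac{4pq(L+1)^2}{(q-p)^2}\,b_L.
\]
Since $q<1$ we have $b_L>0$, and (c) follows.

\paragraph{Part (d).} Let $\nu=e^x$ and $L=L(\nu)$. By \eqref{e:zero}, $L\ge1$, and we may assume $L<\infty$. If $\alpha\ge\nu^{-1/4}$, part (c) gives $L+1\ge\nu^{1/4}/4$, which suffices. Otherwise \eqref{e:F} gives $i_L\le F(\nu)/\nu\le C\nu^{-1/4}$. We show below that
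\begin{equation}\label{e:idle}
i_L\ge c\,\delta L^{-1}e^{-10\zeta L}.
\end{equation}
For $x\ge C\lambda$ it follows that $Le^{10\zeta L}\ge\nu^{1/5}$. So either $L\ge\nu^{1/8}$ or $\zeta L\ge cx$, which is (d).

If $q\ge p$, then \eqref{e:idle} follows from \eqref{e:quad} and $i_L\ge\pi(0)$. If $q<p$ and $d=1$, then \eqref{e:bd} and $p/q\le\gamma$ give $1/i_L\le(L+1)\gamma^{L+1}/\delta$, which implies \eqref{e:idle}.

Finally let $q<p$ and $d\ge2$. Put $u=4p(p-q)/q^2+1/L$ and $z=1+u$. Then $z\le(1+4\zeta e^{2\zeta})(1+1/L)\le e^{6\zeta+1/L}$. In every state $N\ge2$, active or passive,
\[
\E z^{N-N'}-1\ge\Big(1+qu+\frac{q^2u^2}4\Big)\frac{1+\delta u}z-1\ge\frac uz\Big(q-p+\frac{q^2u}{4p}\Big)=\frac uz\cdot\frac{q^2}{4pL}.
\]
In states $N\le1$ the drift of $z^{-N}$ is at least $-pu/z$. Stationarity gives
\[
\PP(N\le1)\ge\frac{q^2z^{-L}}{4p^2L}\PP(N\ge2),\qquad\text{so}\qquad \PP(N\le1)\ge\frac{q^2z^{-L}}{8p^2L}.
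\]
By \eqref{e:bal}, $i_L\ge\frac12\delta(q/p)^2\PP(N\le1)$. This proves \eqref{e:idle}.\qed

\subsection{Proof of Lemma~\ref{l:holes}}\label{a:holes}
Put $\epsilon=e^{-\theta(H_0/2-2)}$. We may assume $\epsilon\le1/2$, since otherwise the claim is trivial. Let
\[
U=H-g\in[H/2,H],\qquad Z=\sum_{k\in S}(N_k-L_k)^+.
\]
Then $V-Z+U$ is constant, so $U'=U-\xi+(Z'-Z)$. The assumption on $g$ gives $-R\le\xi\le A\le1$. Define
\[
\chi(y)=\min(1,e^{-\theta(y-1)}),\qquad\varphi=(\chi-\epsilon)^+,\qquad\psi(y)=\int_y^\infty\varphi(t)\,dt,
\]
and consider the non-negative function $f=\psi(U)+(1-\epsilon)Z$. We claim that
\begin{equation}\label{e:inc}
f(N')-f(N)\le\psi(U-\xi)-\psi(U)+\theta(R-1)^+\one\{H=0\}.
\end{equation}
If $Z'\le Z$, this holds because $\psi$ is $(1-\epsilon)$-Lipschitz. Otherwise $Z'=Z+1$, which by \eqref{e:P} requires $H=0$. Then $U-\xi=U'-1$ and $U'\le R$, so
\[
\psi(U')+1-\epsilon-\psi(U'-1)\le1-\epsilon-\varphi(U')\le1-\chi(U')\le\theta(R-1)^+.
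\]
This proves \eqref{e:inc}.

If $H\ge H_0$, then $U-\xi\ge H_0/2-1$. The function $\psi$ vanishes there, so $\Delta f\le0$.

Now let $H<H_0$. We have $\psi''\le\theta\chi$ almost everywhere, and $\chi(y)\le2\chi(U)$ for $y\ge U-1$. Taylor's formula gives
\[
\psi(U-\xi)-\psi(U)\le\varphi(U)\xi+\theta\chi(U)\xi^2.
\]
From $-R\le\xi\le1$ we get $\xi^2\le|\xi|+R(R-1)\le2\cdot\one\{\xi>0\}-\xi+R(R-1)$. Also $(R-1)^+\le R(R-1)$. Thus $\E\xi^2+\E(R-1)^+\le2w-\E\xi$.

Since $\chi(U)=1$ when $H=0$, and $\chi\le\varphi+\epsilon$, \eqref{e:inc} yields
\[
\Delta f\le\varphi(U)\big[(1-\theta)\E\xi+2\theta w\big]+\theta\epsilon(2w-\E\xi)\le-\frac\eta4\varphi(U)+\theta\epsilon(2w+5p).
\]
As $\varphi(0)\ge1/2$, every state satisfies $\Delta f\le-\frac\eta8\one\{H=0\}+\theta\epsilon(2w+5p)$. By \eqref{e:drift},
\[
\beta(L)\le\Pb(H=0)\le\frac{8\theta\epsilon(2w+5p)}\eta\le\epsilon\Big(2+\frac{5p}w\Big).
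\]
Since $\epsilon\le e\cdot e^{-\theta H_0/2}$, the lemma follows.\qed

\end{document}
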